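\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\df}{d_{\mathrm{free}}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{On Convolutional Codes Beyond the Costello Bound over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Costello bound of 1974 is the convolutional counterpart of the Gilbert--Varshamov bound. We show that it is not optimal over large fields. Our main tool turns any family of linear block codes of rate $R=k/n$ and relative distance $\Delta$ into periodically time-varying $(n,k)$ convolutional codes of unbounded memory $\mu$, with free distance at least $(\Delta/(1-R)-o(1))n\mu$. For square $q$, algebraic geometry codes then give a relative gap to the Singleton bound of at most $1/((1-R)(\sqrt q-1))$, whereas the gap of the Costello bound has order $q^{R-1}/\ln q$. Hence the Costello bound is exceeded for every fixed $(n,k)$ with $R>1/2$ and all sufficiently large square $q$. For $R>1/2$ and $q=p^2$ with $p$ a large prime, it is also exceeded by time-invariant codes whose length $n$ grows linearly with $\mu$. For the time-varying codes we also exceed the expurgated error exponent on $q$-ary symmetric channels with sufficiently small noise. Finally, for each fixed rate we construct time-varying entanglement-assisted quantum convolutional codes on $q$-level systems whose free distance is asymptotically within a factor $1-O(1/q)$ of the maximum for their memory.
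\end{abstract}

\section{Introduction}

The weight adjacency matrix (WAM) of a convolutional code (CC) records the output weights on all transitions of its state diagram. It satisfies a MacWilliams identity \cite{GLS09,Forney11}. Lai, Hsieh, and Lu \cite{LHL} gave a direct proof of this identity, extended it to entanglement-assisted quantum convolutional codes (EA-QCCs), and applied it to error analysis through the free-distance enumerator. The size of the WAM measures the cost of Viterbi decoding, and the lowest degree in the enumerator, the free distance, governs the error rate at low noise. Behind this analysis lies a basic question: how large can the free distance be, for a given rate and a given amount of memory?

For a fixed alphabet and large memory, the standard lower bound is due to Costello \cite{Cos74}, who obtained it from random time-varying encoders. The same quantity determines the expurgated error exponent of CCs \cite{VO69,Mer20}. Later work showed that time-invariant codes reach the bound for certain parameters; see \cite{CSZ92}. For block codes, the corresponding Gilbert--Varshamov (GV) bound was surpassed in 1982 by Tsfasman, Vl\u{a}du\c{t}, and Zink (TVZ) \cite{TVZ82,Iha81}. To our knowledge, no analogous improvement of the Costello bound has been obtained over any fixed field. Maximum distance separable (MDS) CCs need fields that grow with the memory \cite{SGR01}. The advantage of unit-memory codes \cite{TJ83} is an effect of short memory. The algebraic constructions in \cite{DMS04,PLA16,LaG16} do not establish an improvement for growing memory either.

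In this paper we obtain such an improvement. We show that every family of linear block codes can be converted into periodically time-varying CCs with a prescribed pair $(n,k)$ of the same rate. An $[N,K,d]$ code yields free distance about $d$, with generators that extend over only about $N-K$ symbols (Theorem~\ref{thm:main}). Applied to TVZ codes, this exceeds the Costello bound at every rate $R>1/2$ over all sufficiently large square fields (Corollary~\ref{cor:tvz}). An improvement at a rate $R\le 1/2$ would require linear block codes above the GV bound in a range where the TVZ bound is vacuous (Proposition~\ref{prop:converse}). We also treat time-invariant codes of growing length over $\F_{p^2}$ (Theorem~\ref{thm:fixed}), the error exponent at low noise (Theorem~\ref{thm:exp}), and EA-QCCs (Theorem~\ref{thm:quantum}).

Bounding a free distance by the distance of an associated block code is a classical idea. It was developed for cyclic codes by Massey, Costello, and Justesen \cite{MCJ73,Jus73} and for quasi-cyclic codes by Tanner \cite{Tan87}; see also \cite{SGR01,ACLL26}. Calderbank, Forney, and Vardy \cite{CFV99} unwrapped a tail-biting trellis of the Golay code into a periodic CC, and Koetter and Vardy \cite{KV03} built tail-biting trellises from codewords of short circular span. What we add is a way to select such codewords from an \emph{arbitrary} linear code so that they are short, evenly spaced, and linearly independent at the same time. The resulting trellis has about $q^{R(N-K)}$ states, in place of the $q^{N-K}$ states of the syndrome trellis \cite{Wolf78}. This factor $R$ is what makes the comparison succeed at a fixed rate.

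Sec.~II fixes notation and states the results that we quote. Sec.~III contains the classical constructions, and Sec.~IV the quantum one. Sec.~V lists the cases that remain open.

\section{Free Distance and the Costello Bound}

\subsection{Convolutional Codes}

Throughout, $1\le k<n$ and $R=k/n$. Code symbols are indexed by integer \emph{positions}, and \emph{step} $t$ consists of the positions $nt,\dots,nt+n-1$. The \emph{start} and the \emph{end} of a nonzero finitely supported sequence are its first and last nonzero positions.

\begin{definition}
An $(n,k)$ \emph{encoder of memory $\mu$} over $\F_q$ maps inputs $u_t\in\F_q^k$ to outputs
\[
v_t=\sum_{i=0}^{\mu}u_{t-i}G_i(t)\in\F_q^n .
\]
It is \emph{periodic} if the matrices $G_i(t)$ are periodic in $t$, and \emph{time-invariant} if they are constant. Its \emph{rows} are the responses to a single input symbol $1$. Its \emph{free distance} $\df$ is the least output weight of a nonzero finitely supported input.
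\end{definition}

Such an encoder stores at most $k\mu$ symbols, so its WAM has at most $q^{k\mu}$ rows. Define
\[
F_q(n,k)=\limsup_{\mu\to\infty}\ \max\frac{\df}{n\mu},
\]
where the maximum is over periodic $(n,k)$ encoders of memory $\mu$. A row has weight at most $n(\mu+1)$, which gives the asymptotic Singleton bound $F_q(n,k)\le1$.

Costello's bound, written in \cite{Cos74} for $q=2$, reads
\begin{equation}\label{eq:costello}
F_q(n,k)\ge c_q(R):=\frac{R}{\log_q(1/y_0)},\quad y_0=\frac{q^{1-R}-1}{q-1}.
\end{equation}
It comes from the average free-distance enumerator of random time-varying encoders, which is at most
\[
\sum_{t\ge1}q^{kt}\left(\frac{1+(q-1)y}{q}\right)^{n(t+\mu)}
\]
and converges for $y<y_0$. By the MacWilliams identity, for $0\le y\le1$ the $t$-th term is a \emph{lower} bound on the weight generating function of every $[n(t+\mu),kt]$ code, zero word included. Thus an improvement of (\ref{eq:costello}) cannot come from a uniformly smaller spectrum.

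We may write $c_q(R)=R/(R+\kappa)$, where
\[
\kappa=\log_q\frac{1-q^{-1}}{1-q^{R-1}}.
\]
Hence, for fixed $R$ and $q\to\infty$,
\begin{equation}\label{eq:gap}
1-c_q(R)\sim\frac{q^{R-1}}{R\ln q}.
\end{equation}

\subsection{Block Codes and Matroids}

Let $\Delta_q(R)$ be the largest $\Delta$ for which there are linear codes over $\F_q$ of lengths $N\to\infty$, dimension at least $(R-o(1))N$, and distance at least $(\Delta-o(1))N$. The TVZ bound \cite{TVZ82,Iha81,Sti09} states that
\begin{equation}\label{eq:tvz}
\Delta_q(R)\ge 1-R-\frac1{\sqrt q-1}\quad\text{if $q$ is a square.}
\end{equation}

We also use the Goppa bounds \cite{Sti09}. Take $N$ rational points on a curve of genus $g$, and a divisor $\Gamma$ disjoint from them with $\deg\Gamma<N$. The code obtained by evaluating $L(\Gamma)$ at these points has distance at least $N-\deg\Gamma$. Its dual has distance at least $\deg\Gamma-2g+2$.

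Finally, we need two combinatorial results.

\begin{theorem}[Rado \cite{Rado42}]\label{thm:rado}
Let $A_1,\dots,A_K$ be finite sets of vectors. Suppose that the union of any $j$ of them has rank at least $j$, for every $j$. Then there are linearly independent vectors $a_i\in A_i$, $1\le i\le K$.
\end{theorem}

\begin{theorem}[van den Heuvel and Thomass\'e \cite{HT12}]\label{thm:ht}
Let a matroid on $N$ elements have rank $\ell\ge1$, with $\gcd(\ell,N)=1$. Suppose that every subset $A$ has rank at least $\ell|A|/N$. Then the elements have a cyclic order in which any $\ell$ consecutive ones form a basis.
\end{theorem}

\section{Convolutional Codes Beyond the Costello Bound}

\subsection{Unwrapping a Block Code}

\begin{definition}
Let $\ell<N$. A linear code $\cB$ with coordinates $\Z/N$ is \emph{$\ell$-spanned} if, for each $x\in\Z/N$, it contains a word $b_x$ that is nonzero at $x$ and is supported on $\{x,x+1,\dots,x+\ell\}$.
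\end{definition}

\begin{lemma}\label{lem:unwrap}
Let $\cB$ be an $\ell$-spanned code of length $N$ and distance at least $d$. Suppose that $n\mid N$ and $\ell\le(1-R)N$. Then there is a noncatastrophic $(n,k)$ encoder of period $N/n$ and memory $\lceil \ell/n\rceil$ with the following properties.
\begin{enumerate}
\item The support of every nonzero codeword meets at least $d$ residue classes modulo $N$. In particular, $\df\ge d$.
\item The rows have distinct starts and distinct ends, and the $k$ rows belonging to the inputs at time $t$ start in step $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $a\in\Z/N$, the words $b_a,\dots,b_{a+N-\ell-1}$ are in echelon form with respect to the coordinate order $a,\dots,a+N-1$. Thus they are independent. Each $x$ belongs to $N-\ell$ of these $N$ lists. Averaging over $a$ gives
\begin{equation}\label{eq:avg}
\rk\{b_x:x\in J\}\ge\frac{N-\ell}{N}|J|\ge R|J|
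\end{equation}
for all $J\subseteq\Z/N$.

Divide $\Z/N$ into its $N/n$ steps. By (\ref{eq:avg}), the words $b_x$ from any $j$ steps have rank at least $kj$. Apply Theorem~\ref{thm:rado} with each step listed $k$ times. We obtain a set $X\subseteq\{0,\dots,N-1\}$ with exactly $k$ elements in each step, such that the $K=RN$ words $b_x$, $x\in X$, are independent.

Identify a finitely supported sequence $v$ with the vector in $\F_q[z^{\pm1}]^N$ whose $j$-th entry is $\sum_s v(j+sN)z^s$, $0\le j<N$. For $x\in X$, take the sequence that agrees with $b_x$ on the integer interval $[x,x+\ell]$ and vanishes elsewhere. These sequences form the rows of a $K\times N$ polynomial matrix $G(z)$. The rows of $G(1)$ are the chosen words $b_x$. Let $\cC$ consist of all finitely supported sequences in the row space of $G(z)$ over $\F_q(z)$.

Let $v=uG\in\cC$ be nonzero. Multiply $u$ and $v$ by an integer power of $z-1$ so that $u(1)$ is defined and nonzero. This does not change which entries of $v$ are nonzero. Now $v(1)=u(1)G(1)$ is a nonzero word of $\cB$, so at least $d$ entries of $v$ are nonzero. This proves the first property for $\cC$.

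It remains to find an encoder. Sequences whose starts lie in distinct classes modulo $N$ are independent over $\F_q[z^{\pm1}]$. Since $\cC$ has rank $K$, the starts of its nonzero words are exactly the positions in $X+N\Z$. For each such position $x$ choose, periodically, a word $c_x\in\cC$ with start $x$ and the smallest possible end. That end is at most $x+\ell$. If $c_x$ and $c_{x'}$ had the same end, with $x<x'$, then subtracting a multiple of $c_{x'}$ would shorten $c_x$. Hence the ends are distinct.

If $v\in\cC$ starts at $x$, then $c_x$ ends no later than $v$, so subtracting a multiple of $c_x$ shortens $v$. By induction the $c_x$ span $\cC$. We take them as the rows of the encoder. Its memory is at most $\lceil\ell/n\rceil$, and the second property holds.

Because the starts are distinct, the encoder is injective on inputs that vanish in the far past. If the output of such an input is finitely supported, it lies in the row space of $G$ over $\F_q((z))$, hence over $\F_q(z)$, and so it lies in $\cC$. The input is then finitely supported. Thus the encoder is noncatastrophic.
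\end{proof}

The next lemma removes the assumption on spans. After shortening and reordering, any code is $\ell$-spanned with $\ell$ essentially no larger than its redundancy.

\begin{lemma}\label{lem:order}
Fix $0<\sigma<1$. Consider a linear code of length $N_1$, redundancy $r_1\le\sigma N_1$, and distance at least $d\ge2$. By shortening it and permuting coordinates, one obtains an $\ell$-spanned code of length $N$ and distance at least $d$, where
\[
r/\sigma\le N<r/\sigma+1,\qquad r\le\ell\le r+o(r)
\]
for some integer $r$ with $d-1\le r\le r_1$. The term $o(r)$ refers to $r\to\infty$ with $\sigma$ fixed.
\end{lemma}

\begin{proof}
Let $\rk$ be the rank function on the columns of a parity-check matrix. Choose a nonempty set $S$ of coordinates that is minimal under inclusion subject to $\rk S\le\sigma|S|$. Put $N=|S|$ and $r=\rk S$, and keep the codewords supported on $S$. Since $S$ is dependent, $r\ge d-1$.

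By minimality, every nonempty proper subset $A$ of $S$ has $\rk A>\sigma|A|$. It follows that $r>\sigma(N-1)$ and that
\[
\rk A\ge r|A|/N\quad\text{for all }A\subseteq S.
\]

Let $\ell$ be the least integer $\ge r$ that is coprime to $N$. Then $\ell\le N-1$. For large $r$ we have $N<r^2$, so one of the first two primes $\ge r$ does not divide $N$. The prime number theorem gives $\ell=r+o(r)$.

The elongation of the column matroid on $S$ to rank $\ell$ is the matroid with rank function
\[
\rk'A=\min\{|A|,\ \rk A+\ell-r\}\ge \ell|A|/N .
\]
By Theorem~\ref{thm:ht}, $S$ has a cyclic order in which every set $A$ of $\ell$ consecutive elements satisfies $\rk'A=\ell$, and hence $\rk A=r$. Each column $x$ is therefore a linear combination of the next $\ell$ columns. This relation is the required word $b_x$.
\end{proof}

\subsection{The Asymptotic Bound}

\begin{theorem}\label{thm:main}
For every prime power $q$ and all $1\le k<n$,
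\[
F_q(n,k)\ge\frac{\Delta_q(R)}{1-R}.
\]
More precisely, let $0<f<\Delta_q(R)/(1-R)$. Then there are encoders as in Lemma~\ref{lem:unwrap} with memories $\mu\to\infty$, $N=O(\mu)$, and $d\ge fn\mu$.
\end{theorem}

\begin{proof}
Write $\Delta=\Delta_q(R)$, and take codes of lengths $N_0\to\infty$ as in its definition. Fix $\theta>0$ with $\Delta-\theta>f(1-R)$. Note that $\theta<\Delta\le1-R$. Puncture $\lfloor\theta N_0\rfloor$ coordinates. The dimension is unchanged, the distance is at least $(\Delta-\theta-o(1))N_0$, and the redundancy is
\[
r_1\le(1-R-\theta+o(1))N_0 .
\]
Fix $\sigma$ with $1-R/(1-\theta)<\sigma<1-R$. For large $N_0$, Lemma~\ref{lem:order} applies and gives an $\ell$-spanned code of length $N$, with $r\to\infty$ and $\ell/N\to\sigma$.

Puncture fewer than $n$ further coordinates so that $n\mid N$. The code remains $\ell$-spanned, and its distance drops by less than $n$. Since $\sigma<1-R$, we have $\ell\le(1-R)N$ for large $N_0$, and Lemma~\ref{lem:unwrap} applies. The memory satisfies $\mu\to\infty$, $N=O(\mu)$, and
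\[
n\mu\le\ell+n\le(1-R)N_0 .
\]
Thus $d\ge(\Delta-\theta-o(1))N_0\ge fn\mu$ for large $N_0$.
\end{proof}

Combining Theorem~\ref{thm:main} with (\ref{eq:tvz}) and (\ref{eq:gap}) gives our main result.

\begin{corollary}\label{cor:tvz}
If $q$ is a square, then
\begin{equation}\label{eq:new}
F_q(n,k)\ge1-\frac{1}{(1-R)(\sqrt q-1)} .
\end{equation}
For each $(n,k)$ with $R>1/2$, we have $F_q(n,k)>c_q(R)$ for all sufficiently large square prime powers $q$.
\end{corollary}

\begin{example}
For $q=2^{16}$ and $(n,k)=(13,12)$, the bound (\ref{eq:new}) equals $242/255>0.9490$, while $c_q(R)<0.9486$. For $q=2^{32}$ and $(n,k)=(4,3)$, the gap to the Singleton bound falls from about $2.35\times10^{-4}$ to about $6.1\times10^{-5}$.
\end{example}

\textbf{Remark (construction):} A code of dual distance at least $d^\perp\ge2$ is $(N-d^\perp+1)$-spanned in any coordinate order. Indeed, no nonzero dual word vanishes on that many coordinates, so the corresponding parity-check columns have full rank. Thus Lemma~\ref{lem:order} can be skipped for the dual of an evaluation code with $\deg\Gamma=(1-R)N-1$, at the price of doubling the gap in (\ref{eq:new}). Given the block code, $G(z)$ is then found in polynomial time by matroid intersection.

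\textbf{Remark (decoding):} Suppose that $\cB$ has a decoder for $\tau<d/2$ errors. Let $y=uG+e$ be received, where $uG\in\cC$, and $e$ has degree less than $T$ and at most $\tau$ nonzero entries. Since $G(1)$ has full rank, $u$ has no pole at $1$. Decoding $y(1)$ gives $u(1)$ and $e(1)$. The vector $(y-u(1)G-e(1))/(z-1)$ has the same form as $y$, with error $(e-e(1))/(z-1)$ of smaller degree. Hence $T$ calls to the block decoder recover $e$.

\subsection{Time-Invariant Encoders}

We now let the length $n$ grow together with the memory, and obtain time-invariant encoders from quasi-cyclic codes. Here $D$ denotes the delay by one step.

\begin{lemma}\label{lem:qc}
Let $\cB$ be an $\F_q[D]$-submodule of $(\F_q[D]/(D^M-1))^n$, regarded as a code of length $N=nM$. Suppose that its distance is at least $d$ and its dual distance is at least $d^\perp$, where $d^\perp\le N$. If $\mu\le M$,
\[
n\mu>N-d^\perp,\quad\text{and}\quad 1\le k<d^\perp/M-\log_qM,
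\]
then there is a minimal time-invariant $(n,k)$ encoder of memory at most $\mu$ with $\df\ge d$.
\end{lemma}

\begin{proof}
Let $\Lambda\subseteq\F_q[D]^n$ be the preimage of $\cB$, and let $W$ be the space of its vectors of degree at most $\mu$. No nonzero dual word vanishes on the first $n\mu$ coordinates, so every coset of $\Lambda$ contains a vector of degree less than $\mu$. Thus every $a\in\F_q^n$ is the coefficient of $D^\mu$ in some vector of $W$. Cancelling leading terms shows that $W$ generates $\Lambda$ over $\F_q[D]$.

For a root $\zeta$ of $D^M-1$, let $V_\zeta$ be the span of $\{w(\zeta):w\in W\}$ over $\overline{\F}_q$. If $y$ is orthogonal to $V_\zeta$, then $(y,\zeta y,\dots,\zeta^{M-1}y)$ is orthogonal to $\cB$. Extending scalars does not change the distance of $\cB^\perp$. Hence every nonzero such $y$ has weight at least $d^\perp/M$. The Singleton bound for $V_\zeta^\perp$ gives
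\[
\dim V_\zeta\ge d^\perp/M-1 .
\]

We choose $w_1,\dots,w_k\in W$ one at a time so that their values at each $\zeta$ are independent. Suppose that $i<k$ of them have been chosen. For each $\zeta$, the inadmissible choices form an $\F_q$-subspace of $W$ of codimension at least $\dim V_\zeta-i>\log_qM$. There are at most $M$ such subspaces, so they do not cover $W$, and the choice can be continued.

Let $G(D)$ have rows $w_1,\dots,w_k$, and let $\cC$ be the set of polynomial vectors in its rational row space. A minimal encoder of $\cC$ has row degrees at most $\mu$ \cite{Forney75}. If $v=uG\in\cC$, then $u$ has no pole at any $\zeta$, because $G(\zeta)$ has rank $k$. Hence $av\in\Lambda$ for some polynomial $a$ coprime to $D^M-1$. Also $(D^M-1)v\in\Lambda$, and so $v\in\Lambda$.

For $v\neq0$, write $v=(D^M-1)^ev'$ with $v'$ polynomial and $e$ maximal. Then $v'\in\cC\subseteq\Lambda$ reduces to a nonzero word of $\cB$. Its support therefore meets at least $d$ classes of positions modulo $N$. Multiplication by $D^M-1$ acts injectively on each class, so $v$ has weight at least $d$.
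\end{proof}

\begin{theorem}\label{thm:fixed}
Let $q=p^2$ with $p\ge5$ prime, and let $R\in(0,1)$ be rational. There are minimal time-invariant $(n,Rn)$ encoders over $\F_q$ of memory at most $\mu$, with $\mu\to\infty$ and $n=O(\mu)$, such that
\[
\frac{\df}{n\mu}\ge1-\frac{2}{(1-R)(p-1)}-o(1).
\]
For $R>1/2$ and all sufficiently large $p$, the limit of this bound exceeds $c_q(R)$.
\end{theorem}

\begin{proof}
Let $b$ be the denominator of $R$, and let $\nu\ne p$ run through the primes congruent to $-1$ modulo $12b$. We use the following standard facts about the modular curve $X_1(\nu)$ over $\F_q$ \cite{KM85,BGGP05}.
\begin{itemize}
\item It has genus $g=(\nu-5)(\nu-7)/24$, and it has $\nu-1$ cusps and $N=(p-1)(\nu^2-1)/24$ supersingular points over $\overline\F_q$.
\item The diamond operators $\langle a\rangle:(E,P)\mapsto(E,aP)$ are defined over $\F_q$ and form the cyclic group $(\Z/\nu)^*/\{\pm1\}$, of order $M=(\nu-1)/2$.
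\item Every supersingular elliptic curve has a model over $\F_q$ whose Frobenius endomorphism is $-p$. Thus Frobenius acts on the supersingular points as $\langle p\rangle$.
\end{itemize}
On the twist of $X_1(\nu)$ by $\langle p\rangle^{-1}$, all $N$ supersingular points are rational. The diamond operators and the sum of the cusps are still defined over $\F_q$.

If $\langle a\rangle$ fixes $(E,P)$, then an automorphism of $E$ acts on $P$ as $a$. This forces $a=\pm1$, $a^2+1=0$, or $a^2\pm a+1=0$ modulo $\nu$. The last two are impossible because $\nu\equiv11\pmod{12}$. Hence the supersingular points form $n=(p-1)(\nu+1)/12$ orbits of size $M$. By the choice of $\nu$, the number $k=Rn$ is an integer.

Let $\Gamma$ be the largest multiple of the sum of the cusps with
\[
\deg\Gamma<(1-R)N-M\log_qM .
\]
Then $\deg\Gamma=(1-R-o(1))N$. Since $\Gamma$ is invariant under the diamond operators, the evaluation code of $L(\Gamma)$ on the supersingular points is quasi-cyclic, and so is its dual $\cB$. Lemma~\ref{lem:qc} applies with
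\[
d^\perp=N-\deg\Gamma,\qquad d=\deg\Gamma-2g+2,
\]
and $\mu=\lfloor\deg\Gamma/n\rfloor+1\sim(1-R)\nu/2$. The bound follows because $g/N\to1/(p-1)$. The last assertion follows from (\ref{eq:gap}).
\end{proof}

\subsection{The Free-Distance Enumerator and the Error Exponent}

Consider a $q$-ary symmetric channel with Bhattacharyya parameter $\beta$. A \emph{fundamental path} leaves the zero state and ends at its first return. The transfer-function bound \cite{Vit71,LHL} for the input-symbol error rate of Viterbi decoding is
\begin{equation}\label{eq:union}
P_b\le\frac1k\sum_w B_w\beta^w .
\end{equation}
Here $B_w$ is the total input weight of the fundamental paths of output weight $w$ that begin at a given step, averaged over a period. For $\beta<y_0$, the expurgated bound \cite{VO69,Mer20} guarantees
\[
P_b\le\exp\bigl(-n\mu(E_{\rm ex}-o(1))\bigr),\quad E_{\rm ex}=c_q(R)\ln(1/\beta).
\]
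A large free distance alone does not control (\ref{eq:union}), since there may be many long paths of low weight. We exclude these by a small modification of the encoder.

\begin{theorem}\label{thm:exp}
Fix $q,n,k$ and $0<f<\Delta_q(R)/(1-R)$. There are a constant $C$ and periodic $(n,k)$ encoders with $\mu\to\infty$ such that
\[
P_b\le(C\beta)^{fn\mu}\quad\text{whenever }\beta\le1/C .
\]
In particular, let $R>1/2$ and let $q$ be a sufficiently large square. Then an exponent larger than $E_{\rm ex}$ is attained for all sufficiently small $\beta>0$.
\end{theorem}

\begin{proof}
Choose $f<f'<\Delta_q(R)/(1-R)$ and take the encoders of Theorem~\ref{thm:main} for $f'$. Fix a large integer $h$. In each of the steps $0,h,2h,\dots$ of one period, mark a position that is not the start of a row. Repeat the marks periodically. At most $N/(nh)+1$ classes modulo $N$ are marked. Since $N=O(\mu)$, we can choose $h$ so that this is at most $(f'-f)n\mu$ for large $\mu$.

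Let $L=2kh\mu$, and let $P=O(\mu)$ be the least multiple of $N/n$ with $P\ge L$. Replace all encoder coefficients that feed marked positions by independent uniform elements of $\F_q$, repeated with period $P$. The unmarked outputs are unchanged, so $\df\ge fn\mu$ by the first property in Lemma~\ref{lem:unwrap}.

Call step $t$ \emph{active} if $(u_{t-\mu},\dots,u_t)\ne0$. We claim that for some constant $\eta>0$ and some choice of the coefficients, any $L$ consecutive active steps have output weight more than $\eta L$. Let $V(a)$ count the words in $\F_q^a$ of weight at most $\eta L$.

Since the rows have distinct starts, the inputs in a window of $L$ steps are determined by the preceding $\mu$ input blocks and the outputs at the $kL$ starts in the window. This relation does not involve the random coefficients. Thus there are at most $q^{k\mu}V(kL)$ candidate inputs for each window. For a candidate that makes all steps active, at least $2k\mu$ marked outputs are independent and uniform. The claim therefore fails with probability at most
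\[
P\,q^{k\mu}\,V(kL)\,V(2k\mu)\,q^{-2k\mu}.
\]
For small $\eta$ we have $V(kL)V(2k\mu)\le q^{k\mu/2}$, so this probability tends to zero.

Fix coefficients for which the claim holds. All steps of a fundamental path are active. If the path has weight $w$, its length is at most $w/\eta+L$. This is at most $C_1w$ for a constant $C_1$, because $w\ge fn\mu$. Hence
\[
B_w/k\le C_1w\,q^{kC_1w}\le(C/2)^w
\]
for a suitable constant $C$. Summing (\ref{eq:union}) over $w\ge fn\mu$ gives the stated bound. The exponent is at least $f\ln(1/(C\beta))$, which exceeds $E_{\rm ex}$ for small $\beta$ when $f>c_q(R)$.
\end{proof}

\subsection{The Range of Rates}

The restriction $R>1/2$ reflects what is known about block codes. The next statement is an instance of the standard termination argument. Let $h_q$ denote the $q$-ary entropy function.

\begin{proposition}\label{prop:converse}
Suppose that $F_q(n,k)>c_q(R)$, and put $\rho=1-q^{R-1}$. Then there are linear codes over $\F_q$ of asymptotic relative distance at least $\rho$ and asymptotic rate greater than the GV rate $1-h_q(\rho)$.
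\end{proposition}

\begin{proof}
Since $y_0=\rho/((q-1)(1-\rho))$, we have $h_q(\rho)=\rho\log_q(1/y_0)+1-R$. Thus
\[
1-h_q(\rho)=R\bigl(1-\rho/c_q(R)\bigr).
\]
The left side is positive, so $c_q(R)>\rho$. Take $f>c_q(R)$ and encoders with $\df\ge fn\mu$ and $\mu\to\infty$. Inputs confined to $t=\lfloor(f/\rho-1)\mu\rfloor$ steps give an $[n(t+\mu),kt]$ code of relative distance at least $\rho$. Its rate tends to $R(1-\rho/f)>1-h_q(\rho)$.
\end{proof}

For $R\le1/2$ we have $\rho\ge1-q^{-1/2}$, where (\ref{eq:tvz}) gives no positive rate.

\section{Entanglement-Assisted Quantum Convolutional Codes}

\subsection{Pauli Operators and Seed Transformations}

We use the model of \cite{WHB14,LHL}, with $q$-level systems (qudits) and a seed transformation that may vary periodically. At step $t$, a Clifford unitary $U_t$ acts on $m_t$ memory qudits, $k$ logical qudits, $c_t$ halves of maximally entangled pairs, and possibly some ancillas. It outputs $n$ physical qudits and $m_{t+1}$ memory qudits. Put $m=\max_t m_t$.

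Undetected errors correspond to sequences of Pauli operators, taken up to phase, with
\[
U_t(M_t\otimes L_t\otimes I^{\otimes c_t}\otimes S_t)U_t^\dagger=P_t\otimes M_{t+1},
\]
where $S_t$ is a $Z$-type operator on the ancillas. The free distance is the least total weight of the $P_t$ over finitely supported sequences in which some $L_t\ne I$.

Every such code satisfies
\begin{equation}\label{eq:qsing}
\df\le n(\lfloor m/k\rfloor+1)\le m/R+n .
\end{equation}
To see this, start with $M_0=I$, take all $S_t=I$, and run for $s=\lfloor m/k\rfloor+1$ steps. The $q^{2ks}$ logical inputs map homomorphically to at most $q^{2m}$ memory operators, so a nontrivial input gives $M_s=I$.

We identify the Pauli operators on one qudit, up to phase, with $\F_{q^2}$. Their commutation form is a function of the Hermitian product $ab^q$ \cite{KKKS06}. Hence every unitary matrix over $\F_{q^2}$ is symplectic and is implemented by a Clifford unitary.

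\subsection{Codes with Nearly Maximal Free Distance}

The next lemma realizes a classical encoder with one memory qudit for each memory symbol. It rescales coordinates to make Hermitian forms nondegenerate, as was done for block codes in \cite{CMTQP18}.

\begin{lemma}\label{lem:seed}
Let $q\ge4$. Consider a periodic $(n,k)$ encoder over $\F_{q^2}$ of memory $\mu$ that has the second property in Lemma~\ref{lem:unwrap}. Then there is an EA-QCC with a periodic seed transformation, no ancillas, $m\le k\mu$, and the same free distance. It uses $n-k$ entangled pairs per step on average.
\end{lemma}

\begin{proof}
Write $\F=\F_{q^2}$. Let $\Sigma_t$ be the space of coefficients of the rows that start before step $t$ and end in step $t$ or later. Then $m_t=\dim\Sigma_t\le k\mu$. Step $t$ of the encoder is a linear map
\[
\Sigma_t\oplus\F^k\to\F^n\oplus\Sigma_{t+1},\qquad (w,u)\mapsto(v,w_+).
\]
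Suppose that a nondegenerate Hermitian form $Q$ on $\Sigma_{t+1}$ is given. For $\lambda\in\F_q^n$, define a form on $\Sigma_t\oplus\F^k$ by
\[
H_\lambda\bigl((w,u),(w',u')\bigr)=\sum_{i=1}^n\lambda_iv_i(v_i')^q+Q(w_+,w'_+).
\]
Let $\phi(\lambda)$ be its Gram determinant, and let $\phi_0(\lambda)$ be that of its restriction to $\F^k$. Each $\lambda_i$ multiplies a matrix of rank at most one. Thus both polynomials have degree at most one in each variable.

Neither polynomial is zero. Let $J$ be the set of the $k$ starts in step $t$. When $w=0$, the map $u\mapsto v_J$ is invertible, so the coefficient of $\prod_{i\in J}\lambda_i$ in $\phi_0$ is nonzero. Let $J'$ be the set of ends in step $t$. Since the ends are distinct, the map $(w,u)\mapsto(v_{J'},w_+)$ is invertible. Hence $\phi$ is nonzero at the indicator vector of $J'$.

As $|\F_q^*|>2$, there is a $\lambda\in(\F_q^*)^n$ with $\phi(\lambda)\phi_0(\lambda)\ne0$. Write $\lambda_i=a_i^{q+1}$ with $a_i\in\F^*$. The $H_\lambda$-orthogonal complement of $\F^k$ is a graph $\{(w,wA)\}$, and it induces a nondegenerate Hermitian form $Q'$ on $\Sigma_t$. Send $(w,u')$ to $((a_iv_i)_i,w_+)$, where $(v,w_+)$ is computed from $(w,u'+wA)$. This is an isometric embedding
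\[
(\Sigma_t,Q')\perp(\F^k,H_\lambda)\ \longrightarrow\ \F^n\perp(\Sigma_{t+1},Q),
\]
with the standard form on $\F^n$. The orthogonal complement of its image is nondegenerate and has dimension $c_t=n-k+m_{t+1}-m_t$. We assign this complement to the entangled inputs. Every nondegenerate Hermitian space over $\F$ has an orthonormal basis. In such bases we obtain a unitary matrix, and hence a seed transformation $U_t$.

After fixing the choices, $(t+1,Q)\mapsto(t,Q')$, with $t$ taken modulo the period, is a map from a finite set to itself. Any cycle of this map gives a periodic sequence of compatible seeds. Over the cycle, $c_t$ has average $n-k$.

The paths of the resulting EA-QCC are those of the classical encoder, with each output symbol multiplied by a nonzero constant. At the first nonzero input of a path we have $w=0$, so $u'=u\ne0$. Thus every nonzero path is logically nontrivial, and the free distances agree.
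\end{proof}

\begin{theorem}\label{thm:quantum}
Let $q\ge4$ be a prime power, and fix $(n,k)$ with $R<1-1/(q-1)$. There are EA-QCCs on $q$-level systems with periodic seed transformations, $n-k$ entangled pairs per step on average, and $m\to\infty$, such that
\[
\df\ge\left(1-\frac{1}{(1-R)(q-1)}-o(1)\right)\frac mR .
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} and (\ref{eq:tvz}) over $\F_{q^2}$, and then Lemma~\ref{lem:seed}. We have $n\mu\ge m/R$. Also $m\to\infty$ by (\ref{eq:qsing}), since $\df\to\infty$.
\end{proof}

By (\ref{eq:qsing}), for fixed $R$ this is optimal up to a factor $1-O(1/q)$, even among degenerate codes. For $R>1/2$ and large $q$, the factor in the theorem exceeds $c_{q^2}(R)$, the Costello value for an alphabet of $q^2$ Pauli operators.

\section{Conclusion}

Any asymptotic distance bound for linear block codes yields a free-distance bound for periodically time-varying CCs of fixed length. With the TVZ codes, this shows that the Costello bound is not optimal at any rate above $1/2$ once the field is a large enough square. The same holds for the expurgated exponent at low noise.

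Several cases are not covered. Our time-invariant codes have length proportional to their memory, and we do not know whether time-invariant codes of fixed length can exceed the bound. We obtain no improvement over the binary field or at rates $R\le1/2$; by Proposition~\ref{prop:converse}, either would also improve the GV bound in the corresponding range. Finally, our quantum codes consume entanglement. An unassisted version would require an unwrapping that preserves self-orthogonality without lengthening the generators.

\begin{thebibliography}{99}

\bibitem{GLS09} H.~Gluesing-Luerssen and G.~Schneider, ``A MacWilliams identity for convolutional codes: The general case,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{Forney11} G.~D. Forney, Jr., ``Codes on graphs: Duality and MacWilliams identities,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{LHL} C.-Y. Lai, M.-H. Hsieh, and H.-F. Lu, ``On the MacWilliams identity for classical and quantum convolutional codes,'' arXiv:1404.5012.

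\bibitem{Cos74} D.~J. Costello, Jr., ``Free distance bounds for convolutional codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.

\bibitem{VO69} A.~J. Viterbi and J.~P. Odenwalder, ``Further results on optimal decoding of convolutional codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, 1969.

\bibitem{Mer20} N.~Merhav, ``Error exponents of typical random trellis codes,'' arXiv:1903.01120.

\bibitem{CSZ92} V.~V. Chepyzhov, B.~J.~M. Smeets, and K.~Sh. Zigangirov, ``The free distance of fixed convolutional rate 2/4 codes meets the Costello bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.

\bibitem{TVZ82} M.~A. Tsfasman, S.~G. Vl\u{a}du\c{t}, and T.~Zink, ``Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,'' \emph{Math. Nachr.}, vol.~109, 1982.

\bibitem{Iha81} Y.~Ihara, ``Some remarks on the number of rational points of algebraic curves over finite fields,'' \emph{J. Fac. Sci. Univ. Tokyo}, vol.~28, 1981.

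\bibitem{SGR01} R.~Smarandache, H.~Gluesing-Luerssen, and J.~Rosenthal, ``Constructions of MDS-convolutional codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.

\bibitem{TJ83} C.~Thommesen and J.~Justesen, ``Bounds on distances and error exponents of unit memory codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, 1983.

\bibitem{DMS04} J.~A. Dom\'{\i}nguez P\'erez, J.~M. Mu\~noz Porras, and G.~Serrano Sotelo, ``Convolutional codes of Goppa type,'' arXiv:math/0310148.

\bibitem{PLA16} F.~R.~F. Pereira, G.~G. La~Guardia, and F.~M. de~Assis, ``New convolutional codes derived from algebraic geometry codes,'' arXiv:1612.07157.

\bibitem{LaG16} G.~G. La~Guardia, ``Asymptotically good convolutional codes,'' arXiv:1611.09850.

\bibitem{MCJ73} J.~L. Massey, D.~J. Costello, Jr., and J.~Justesen, ``Polynomial weights and code constructions,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.

\bibitem{Jus73} J.~Justesen, ``New convolutional code constructions and a class of asymptotically good time-varying codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.

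\bibitem{Tan87} R.~M. Tanner, ``Convolutional codes from quasi-cyclic codes: A link between the theories of block and convolutional codes,'' Tech. Rep., Univ. of California, Santa Cruz, 1987.

\bibitem{ACLL26} K.~Abdel-Ghaffar, D.~J. Costello, Jr., J.~Li, and S.~Lin, ``Convolutional codes from cyclic codes with guaranteed free and local minimum distances,'' arXiv:2609.08296.

\bibitem{CFV99} A.~R. Calderbank, G.~D. Forney, Jr., and A.~Vardy, ``Minimal tail-biting trellises: The Golay code and more,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.

\bibitem{KV03} R.~Koetter and A.~Vardy, ``The structure of tail-biting trellises: Minimality and basic principles,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{Wolf78} J.~K. Wolf, ``Efficient maximum likelihood decoding of linear block codes using a trellis,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.

\bibitem{Sti09} H.~Stichtenoth, \emph{Algebraic Function Fields and Codes}, 2nd~ed. Springer, 2009.

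\bibitem{Rado42} R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol.~13, 1942.

\bibitem{HT12} J.~van~den Heuvel and S.~Thomass\'e, ``Cyclic orderings and cyclic arboricity of matroids,'' \emph{J. Combin. Theory Ser.~B}, vol.~102, 2012.

\bibitem{Forney75} G.~D. Forney, Jr., ``Minimal bases of rational vector spaces, with applications to multivariable linear systems,'' \emph{SIAM J. Control}, vol.~13, 1975.

\bibitem{KM85} N.~M. Katz and B.~Mazur, \emph{Arithmetic Moduli of Elliptic Curves}. Princeton Univ. Press, 1985.

\bibitem{BGGP05} M.~H. Baker, E.~Gonz\'alez-Jim\'enez, J.~Gonz\'alez, and B.~Poonen, ``Finiteness results for modular curves of genus at least 2,'' \emph{Amer. J. Math.}, vol.~127, 2005.

\bibitem{Vit71} A.~J. Viterbi, ``Convolutional codes and their performance in communication systems,'' \emph{IEEE Trans. Commun. Technol.}, vol.~19, 1971.

\bibitem{WHB14} M.~M. Wilde, M.-H. Hsieh, and Z.~Babar, ``Entanglement-assisted quantum turbo codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

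\bibitem{KKKS06} A.~Ketkar, A.~Klappenecker, S.~Kumar, and P.~K. Sarvepalli, ``Nonbinary stabilizer codes over finite fields,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{CMTQP18} C.~Carlet, S.~Mesnager, C.~Tang, Y.~Qi, and R.~Pellikaan, ``Linear codes over $\F_q$ are equivalent to LCD codes for $q>3$,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\end{thebibliography}

\end{document}
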